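# The sharp diagonal dominance condition for monotone solution paths of complex ℓ1-penalized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real data, the active set of an ℓ1-penalized least-squares problem can only grow as the hyperparameter decreases, provided the inverse Gram matrix is diagonally dominant. We determine how far this result extends to complex and multichannel coefficients. Let $\rho$ be the largest ratio of an off-diagonal absolute row sum of the inverse Gram matrix to the diagonal entry of that row, so that diagonal dominance means $\rho\le1$. We prove that the path is monotone when $\rho\le 1/\sqrt2$, and that this constant is optimal. For every larger constant, a real dictionary with $n$ columns can have $2^{n-2}$ active sets along the path of one complex observation. Exponentially many active sets also occur for nearly orthonormal dictionaries with unit-norm columns. Above $1/\sqrt2$, it is moreover coNP-hard to decide whether all paths of a dictionary are monotone. In contrast, the coherence condition $\mu\le1/(2n-3)$ carries over to complex data unchanged.

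## I. Introduction

For a dictionary $A\in\mathbb C^{m\times n}$ of full column rank and an observation $y\in\mathbb C^m$, consider

$$u^*(\lambda)=\arg\min_{u\in\mathbb C^n}\Big\{\tfrac12\|y-Au\|^2+\lambda\sum_{i=1}^n|u_i|\Big\},\qquad\lambda>0. \tag{1}$$

This complex form of the LASSO arises with Fourier dictionaries and in array processing [1]. In its multichannel version, each $y_i$ and $u_i$ is a vector in $\mathbb C^d$ and $|\cdot|$ is the Euclidean norm, which gives a case of the group LASSO [2]. When $A$ is real, a complex observation is the same as two real channels.

The **solution path** is the map $\lambda\mapsto u^*(\lambda)$, and the **active set** is $\mathcal I(\lambda)=\{i:u_i^*(\lambda)\ne0\}$. We call the path **monotone** if $\mathcal I(\lambda)\subseteq\mathcal I(\lambda')$ whenever $\lambda'<\lambda$. A monotone path has at most $n+1$ active sets, and an algorithm following it never has to remove an index. Without assumptions, a real path can have $(3^n+1)/2$ linear pieces [3].

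For real data, Duan, Soussen, Brie, Idier and Wang [4] proved monotonicity when $(A^TA)^{-1}$ is diagonally dominant (DD). They also showed that strict dominance is equivalent to the positive cone condition of Efron *et al.* [5], which can therefore be checked by one matrix inversion. The DD hypothesis also appears in the comparison of the LASSO with the Dantzig selector [6], in the boundary lemma for the generalized LASSO [7], and in the justification of the strong screening rules [8].

All these results concern real scalar coefficients, whose signs are locally constant along the path. The phase of a complex coefficient can rotate, and the path is in general not piecewise linear [2]. To our knowledge, the amount of dominance needed in this setting was not known. We show that the answer is exactly $1/\sqrt2$, and that both the short path and the easy test are lost immediately above this value.

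Sec. II proves the sufficient condition, and Sec. III constructs the examples showing that it is sharp. Sec. IV discusses the coherence and positive cone conditions and contains the hardness result. Sec. V treats penalties of total variation type, and Sec. VI concludes. Two technical lemmas are proved in the Appendix.

## II. Sufficient condition

**Definition 1.** The **dominance ratio** of a positive definite matrix $H$ is
$$\rho(H)=\max_i\frac1{h_{ii}}\sum_{j\ne i}|h_{ij}|.$$

**Definition 2 (Notations).** We write
$$G=A^*A,\qquad H=G^{-1},\qquad \Delta=\operatorname{diag}(h_{11},\dots,h_{nn}),\qquad E=I-\Delta^{-1}H.$$
The norm $\|\cdot\|_\infty$ is the largest modulus of an entry for vectors and the largest absolute row sum for matrices. Thus $\rho(H)=\|E\|_\infty$. Vector and matrix $O(\cdot)$ terms refer to this norm. The spectral norm is $\|\cdot\|_2$.

We use the real inner product $\langle s,\zeta\rangle=\operatorname{Re}(s^*\zeta)$ and put $P_s\zeta=\zeta-\langle s,\zeta\rangle s$ for $|s|=1$. The projection onto the ball of radius $\lambda$ centered at $0$ is $\Pi_\lambda$. A dot denotes $d/d\lambda$, and $\mathrm i=\sqrt{-1}$.

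The optimality conditions of (1) are
$$w+Gu=A^*y,\qquad w_i\in\lambda\,\partial|u_i|. \tag{2}$$
Put $z_i=w_i+u_i/h_{ii}$ and $c=\Delta^{-1}HA^*y$. The inclusion in (2) says that $u_i$ lies in the normal cone of the ball at $w_i$. Hence (2) is equivalent to
$$z=c+Ew,\qquad w_i=\Pi_\lambda z_i, \tag{3}$$
and
$$|u_i^*(\lambda)|=h_{ii}\,\big(|z_i(\lambda)|-\lambda\big)_+. \tag{4}$$

**Lemma 1.** *If $\rho(H)<1$, then $z$ and $w$ are Lipschitz in $\lambda$. For almost every $\lambda$ and every $i$, either*
$$\dot w_i=\dot z_i\qquad\text{or}\qquad \dot w_i=s+\theta P_s\dot z_i\ \text{ for some }|s|=1,\ 0<\theta<1. \tag{5}$$
*In both cases, $|\dot w_i|^2\le1+|\dot z_i|^2$.*

*Proof.* We have $|\Pi_\lambda\zeta-\Pi_{\lambda'}\zeta'|\le|\zeta-\zeta'|+|\lambda-\lambda'|$. Together with (3) and $\|E\|_\infty<1$, this gives the Lipschitz property.

On the open set where $|z_i|>\lambda$, differentiate $w_i=\lambda z_i/|z_i|$. This gives the second alternative, with $s=z_i/|z_i|$ and $\theta=\lambda/|z_i|$. Elsewhere $w_i-z_i=0$, and a Lipschitz function has derivative zero almost everywhere on its zero set. The final inequality holds because $s$ is orthogonal to $P_s\dot z_i$. ∎

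**Theorem 1.** *If $\rho\big((A^*A)^{-1}\big)\le1/\sqrt2$, then every $|u_i^*(\lambda)|$ is nonincreasing in $\lambda$, for every observation and any number of channels. In particular, the path is monotone.*

*Proof.* Whenever $\rho=\rho(H)<1$, the identity $\dot z=E\dot w$ and Lemma 1 give $\|\dot z\|_\infty^2\le\rho^2(1+\|\dot z\|_\infty^2)$ almost everywhere. Therefore
$$\|\dot z\|_\infty\le\frac{\rho}{\sqrt{1-\rho^2}}. \tag{6}$$
For $\rho\le1/\sqrt2$ the right side is at most $1$. Then $|z_i(\lambda)|-\lambda$ is nonincreasing, and (4) finishes the proof. ∎

**Remark 1.** Bounding the slope of the dual variable is also the approach of [7], [8]. For real scalars $P_s=0$, so $|\dot w_i|\le\max(1,|\dot z_i|)$, which leads to the constant $1$. The loss in the complex case comes from the rotation term in (5). Under the hypothesis of Theorem 1, $|w_i|=\min(|z_i|,\lambda)$ is 1-Lipschitz. This is the unit slope bound on which the strong rules [8] rely.

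## III. Sharpness of the condition

Throughout this section and Sec. IV-B, we fix $\rho_0\in(1/\sqrt2,1)$ and work with real dictionaries and one complex channel. Adding zero channels extends the examples to any larger number of channels.

The construction has two parts. A group of rotating coefficients makes a correlation move faster than $\lambda$. A second group uses this motion to run through all subsets of its indices.

### A. Linearization

A **base point** consists of unit complex numbers $s_i$ and reals $\kappa_i\ge0$. The index $i$ is **firm** if $\kappa_i>0$ and **critical** if $\kappa_i=0$. For critical indices we always take $s_i=1$. With $u_i^0=\kappa_is_i$, the pair $(u^0,s)$ solves (2) at $\lambda=1$ when $A^*y=s+Gu^0$.

For $\tau\in\mathbb R$ and $\beta\in\mathbb C^n$, the linearized system for $p,v\in\mathbb C^n$ is
$$\begin{aligned}
&v+Gp=\beta,\\
&\langle s_i,v_i\rangle=\tau,\quad P_{s_i}p_i=\kappa_iP_{s_i}v_i&&(i\text{ firm}),\\
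&p_i\ge0,\quad\sigma_i:=\tau-\operatorname{Re}v_i\ge0,\quad p_i\sigma_i=0&&(i\text{ critical}).
\end{aligned} \tag{7}$$
Here $p_i\ge0$ includes the requirement that $p_i$ be real. With $\zeta_i=v_i+p_i/h_{ii}$ and $\theta_i=h_{ii}/(h_{ii}+\kappa_i)$, the system is equivalent to
$$\zeta=\Delta^{-1}H\beta+Ev,\qquad
v_i=\begin{cases}\tau s_i+\theta_iP_{s_i}\zeta_i&(i\text{ firm}),\\ \zeta_i-(\operatorname{Re}\zeta_i-\tau)_+&(i\text{ critical}).\end{cases} \tag{8}$$
For a firm index we may prescribe any $\theta_i\in(0,1)$ in place of $\kappa_i$.

The maps $\zeta_i\mapsto v_i$ are nonexpansive. If $\rho(H)<1$, then (8) is the fixed point equation of a contraction. It has a unique solution, and any $\zeta$ with residual at most $\eta$ is within $\eta/(1-\rho(H))$ of that solution.

For critical $i$ we have $\operatorname{Re}\zeta_i-\tau=p_i/h_{ii}-\sigma_i$. We call a solution **strict** if this number is nonzero for every critical $i$.

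**Lemma 2.** *Let $\rho(H)<1$, and fix a base point and $\beta$. Suppose that (7) has a strict solution for each $\tau$ in a finite set. For all sufficiently small $\delta>0$, any observation with $A^*y=s+Gu^0+\delta\beta$ satisfies*
$$\mathcal I(1+\delta\tau)=\{i\text{ firm}\}\cup\{i\text{ critical}:p_i>0\}$$
*for each of these $\tau$.*

*Proof.* See the Appendix. ∎

### B. Amplifiers

We call a real $k\times k$ matrix $N$ **layered of depth $\ell$** if its indices are divided into layers $0,\dots,\ell$, and $N_{ij}\neq0$ only when $j$ lies in a lower layer than $i$.

Given $\eta>0$, let $R=\lceil k/\eta\rceil$ and replace each index in layer $t$ by $R^{\ell-t}$ copies. Define $\widehat N$ by placing $N_{ij}/(\text{number of copies of }j)$ in each position (copy of $i$, copy of $j$). Thus $\widehat N$ averages over copies and then applies $N$.

**Lemma 3.** *Let $N$ be layered with $\|N\|_\infty\le1$, and let $\eta$ be smaller than a suitable absolute constant. Put $Y=\widehat N+\dots+\widehat N^\ell$ and $G=I+Y+Y^T$. Then $G$ is positive definite with unit diagonal, and*
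$$\|G-I\|_2=O(\sqrt\eta),\qquad E=\widehat N+O(\eta),$$
*with absolute implied constants.*

*Proof.* See the Appendix. ∎

We will use the following **chain** twice. Its indices are $0,\dots,\ell$, and its only nonzero entries are $N_{j,j-1}=r$. Define
$$\gamma_0=1,\qquad\gamma_j^2=1+r^2\gamma_{j-1}^2.$$
For $0<r<1$, these numbers increase to $(1-r^2)^{-1/2}$. We can therefore fix a rational $r<1/\sqrt2$ and an integer $\ell\ge1$ such that
$$\gamma:=\gamma_\ell>1/\rho_0.$$
Note that $\gamma<\sqrt2$ and $r\gamma<1$. Successively define
$$\zeta_0=0,\qquad \zeta_j=rv_{j-1},\qquad v_j=s_j+P_{s_j}\zeta_j, \tag{9}$$
choosing each unit number $s_j$ orthogonal to $\zeta_j$. Then $|v_j|=\gamma_j$. After a common rotation, $v_\ell=\gamma$.

**Definition 3.** An **amplifier** consists of a real positive definite matrix $B$ with unit diagonal, a base point with all indices firm, and a real vector $f$, such that
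$$\rho(B^{-1})<\rho_0,\qquad\|f\|_1<\rho_0,\qquad\operatorname{Re}f^Tv=1.$$
Here $v$ solves (7) with $G=B$, $\tau=1$ and $\beta=0$.

**Lemma 4.** *There is an amplifier of size $2$. There are also amplifiers with $\|B-I\|_2$ arbitrarily small.*

*Proof.* Choose $r_0\in(1/\sqrt2,\rho_0)$ and set
$$B=\begin{pmatrix}1&r_0\\r_0&1\end{pmatrix},\qquad s=\Big(\frac{1+\mathrm i}{\sqrt2},\,-\mathrm i\Big),\qquad\theta_1=\theta_2=\frac1{\sqrt2\,r_0}<1.$$
Both off-diagonal entries of $E$ equal $r_0$. Take $v=(\sqrt2,\,1-\mathrm i)$, so that $\zeta=Ev=r_0(1-\mathrm i,\,\sqrt2)$. Each $\zeta_i$ is orthogonal to $s_i$, and $v_i=s_i+\theta_i\zeta_i$. Hence (8) holds, and $f=(1/\sqrt2,0)$ completes the amplifier.

For the second claim, let $B$ be the matrix obtained by applying Lemma 3 to the chain. Then $\rho(B^{-1})=r+O(\eta)$. Give every copy of $j$ the phase $s_j$ and the value $\theta=1-\eta$. The vector (9), repeated over copies, solves (8) with residual $O(\eta)$. The exact solution therefore has $\operatorname{Re}v_\ell=\gamma+O(\eta)>1/\rho_0$ for small $\eta$. Take $f$ to be the coordinate vector of the index $\ell$, divided by $\operatorname{Re}v_\ell$. ∎

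### C. Exponentially many active sets

The next lemma is a variant, with small off-diagonal entries, of the exponential linear complementarity examples of Murty [9] and Fathi [10]. A similar recursion underlies [3].

**Lemma 5.** *Let $\epsilon>0$, and let $M\in\mathbb R^{K\times K}$ satisfy $M_{jl}=2\epsilon^{|j-l|}$ for $j\ne l$ and $M_{jj}<2$. There is $b\in\mathbb R^K$ such that, for every $T\subseteq\{1,\dots,K\}$, the equations*
$$\sigma_j=b_j-\epsilon^j\tau_T+(Mx)_j,\qquad j=1,\dots,K, \tag{10}$$
*have a real solution $(\tau_T,x,\sigma)$ with $x_j>0=\sigma_j$ for $j\in T$ and $\sigma_j>0=x_j$ for $j\notin T$. Moreover, $\tau_\emptyset=0$ and $\tau_T>0$ for $T\ne\emptyset$.*

*Proof.* Impose $\tau_T=2\sum_l\epsilon^{-l}x_l$. The terms with $l<j$ cancel in (10), which becomes
$$\sigma_j+(2-M_{jj})x_j=b_j-2\sum_{l>j}(\epsilon^{j-l}-\epsilon^{l-j})x_l.$$
Solve these equations for $j=K,K-1,\dots,1$, treating all sets $T$ simultaneously. At step $j$, the sum on the right takes finitely many values. Choose $b_j$ so that the right side is positive for all of them. Then solve for $x_j$ with $\sigma_j=0$ if $j\in T$, and for $\sigma_j$ with $x_j=0$ otherwise. ∎

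**Theorem 2.** *Let $1/\sqrt2<\rho_0<1$.*

*(a) For every $n\ge3$ there are a real invertible $n\times n$ dictionary with $\rho(H)<\rho_0$ and an observation $y\in\mathbb C^n$ whose path has at least $2^{n-2}$ different active sets. Along this path, the number of nonzero entries falls from $n$ to $2$ as $\lambda$ decreases.*

*(b) For every $\varepsilon_0>0$ there is $c_0>0$ with the following property. For all large $n$, some real $n\times n$ dictionary with unit-norm columns, $\rho(H)<\rho_0$ and $\|A^TA-I\|_2\le\varepsilon_0$ has a complex observation whose path has at least $2^{c_0n}$ different active sets.*

*Proof.* Fix an amplifier $(B,f)$ of size $k$. All its indices are firm, so its system (7) is real-linear and uniquely solvable. Consequently there is a real constant $\omega$ such that, for real $\tau,\phi$ and $\beta=-\phi Bf$, its solution satisfies
$$\operatorname{Re}f^Tv=\tau-\omega\phi. \tag{11}$$
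Put $\nu=f^TBf$. The implied constants below depend only on the amplifier.

*Step 1: the dictionary.* Take a small $\epsilon>0$, integers $K,L\ge1$ and a real $\Lambda\ge1$ with
$$K\le\epsilon L\Lambda.$$
Let $a\in\mathbb R^K$ have entries $a_j=1+\epsilon^j$. Let $M$ be as in Lemma 5, with
$$M_{jj}=1-\frac{(\nu-\omega)a_j^2}{L\Lambda}=1+O(\epsilon).$$
Let $\mathbf B$ be block diagonal with $L$ copies of $B$. Let $F$ consist of $L$ vertically stacked copies of $fa^T/L$, and put $S=\Lambda M-\omega aa^T/L$. Define
$$G=\begin{pmatrix}\mathbf B&\mathbf BF\\F^T\mathbf B&S+F^T\mathbf BF\end{pmatrix}.$$
The Schur complement $S$ is symmetric and equals $\Lambda(I+O(\epsilon))$. Thus $G$ is positive definite, and we take $A=G^{1/2}$. Since $F^T\mathbf BF=\nu aa^T/L$, the first $kL$ diagonal entries of $G$ equal $1$ and the last $K$ equal $\Lambda$.

*Step 2: dominance.* Block inversion gives
$$H=\begin{pmatrix}\mathbf B^{-1}+FS^{-1}F^T&-FS^{-1}\\-S^{-1}F^T&S^{-1}\end{pmatrix}.$$
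We have $\|F\|_\infty\le2K/L\le2\epsilon\Lambda$ and $\|F^T\|_\infty\le(1+\epsilon)\|f\|_1$. The upper rows of $H$ are therefore $(\mathbf B^{-1},0)+O(\epsilon)$, and the lower rows are $\Lambda^{-1}[(-F^T,I)+O(\epsilon)]$. Hence
$$\rho(H)\le\max\{\rho(B^{-1}),\|f\|_1\}+O(\epsilon)<\rho_0$$
for small $\epsilon$, uniformly in $K,L,\Lambda$.

*Step 3: the active sets.* Use the amplifier's base point $(s,\kappa)$ on each copy of $B$, and make the last $K$ indices critical. Take $\beta=(0,-b)$, with $b$ from Lemma 5.

We seek a solution of (7) with the same values $(\tilde p,\tilde v)$ on every copy and values $(p,v)$ on the critical indices, where $p$ is real. The two block rows of (7) are equivalent to
$$\tilde v+B\tilde p=-\frac{a^Tp}{L}\,Bf,\qquad v=-b+a\,f^T\tilde v-Sp.$$
For any $\tau$ and $p$, the first equation and the firm conditions have a solution, and (11) gives $\operatorname{Re}f^T\tilde v=\tau-\omega a^Tp/L$. The second equation defines $v$. It yields
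$$\sigma_j=\tau-\operatorname{Re}v_j=b_j-\epsilon^j\tau+\Lambda(Mp)_j.$$
This is (10) with $x=\Lambda p$. Lemma 5 thus supplies a strict solution for every subset $T$ of the critical indices. By Lemma 2, a single observation satisfies
$$\mathcal I(1+\delta\tau_T)=\{i\text{ firm}\}\cup T\qquad\text{for all }T.$$

*Step 4: the parameters.* For (a), use the amplifier of size $2$, with $L=1$, $K=n-2$ and $\Lambda=K/\epsilon$. All $n$ entries are nonzero at some $\lambda>1$, and only two are nonzero at $\lambda=1$.

For (b), use an amplifier with $\|B-I\|_2\le\varepsilon_0/2$. Set $\Lambda=1$, $L=\lceil n/(k+\epsilon)\rceil$ and $K=n-kL$. Then
$$\frac{\epsilon n}{k+\epsilon}-k\le K\le\epsilon L,$$
and all columns have unit norm. Since $\|F\|_2=O(\sqrt{K/L})=O(\sqrt\epsilon)$, we have $\|G-I\|_2\le\varepsilon_0/2+O(\sqrt\epsilon)$. A sufficiently small fixed $\epsilon$ proves (b). ∎

**Remark 2.** The count in (a) is within a factor $4$ of the number of all subsets of the indices. The same dictionary has a strictly DD inverse Gram matrix, so by [4] every real observation gives at most $n+1$ active sets.

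## IV. Connection with other conditions

### A. Connection with the coherence condition

For unit-norm columns, let $\mu=\max_{i\ne j}|g_{ij}|$. Duan *et al.* [4] showed that $\mu\le1/(2n-3)$ makes $H$ diagonally dominant, and they related this to the condition of Donoho and Tsaig [11]. By Theorem 2, diagonal dominance alone no longer gives monotonicity. The coherence condition nevertheless survives, by an estimate of the type used by Tropp [12].

**Theorem 3.** *Let $n\ge3$. If $A$ has unit-norm complex columns and $\mu\le1/(2n-3)$, then every path is monotone, for any number of channels.*

*Proof.* Fix $i$, and let $\tilde u(\lambda)$ minimize (1) subject to $u_i=0$. For $j\ne i$,
$$\tilde u_j=(\mathrm{id}-\Pi_\lambda)\Big((A^*y)_j-\sum_{l\ne i,j}g_{jl}\tilde u_l\Big).$$
Soft thresholding is 1-Lipschitz both in its argument and in $\lambda$. So $\tilde u$ is Lipschitz for $\|\cdot\|_\infty$ with constant $1/(1-(n-2)\mu)$. It follows that $\tilde w_i=(A^*y-G\tilde u)_i$ is Lipschitz with constant
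$$\frac{(n-1)\mu}{1-(n-2)\mu}\le1.$$
Now $u_i^*(\lambda)=0$ if and only if $|\tilde w_i(\lambda)|\le\lambda$. Once this inequality holds, it holds for every larger $\lambda$. ∎

### B. Connection with the positive cone condition

The positive cone condition [5], [13] governs monotonicity of all real coefficient paths of a dictionary. It involves exponentially many subsets and sign patterns, but [4] reduces it to inspecting one inverse matrix. The next theorem shows that no efficient criterion exists for complex observations unless P = NP.

**Theorem 4.** *Fix $1/\sqrt2<\rho_0<1$ and $\varepsilon_0>0$. It is coNP-hard to decide whether a given rational dictionary has a monotone path for every complex observation. This holds even for dictionaries with unit-norm columns, $\rho(H)<\rho_0$ and $\|A^TA-I\|_2\le\varepsilon_0$.*

*The same is true if one asks instead for monotonicity of the number of nonzero entries, or of all the moduli $|u_i^*|$.*

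*Proof.* Given a graph with $q$ edges and an integer $1\le t\le q$, it is NP-complete to decide whether its maximum cut size $C$ is at least $t$ [14]. We construct a dictionary with two properties:

- If $C<t$, all moduli are monotone for every observation.
- If $C\ge t$, the number of nonzero entries is not monotone for some observation.

This proves all three assertions.

*Step 1: the dictionary.* Take the chain of Sec. III-B, and fix a rational $\psi>0$ with $1/\gamma+\psi<\rho_0$. Let $\alpha=\alpha_0/q$, where $\alpha_0$ is a small positive rational. All implied constants below depend only on $\rho_0$ and the fixed choices of $r,\ell,\psi$. In particular, they are independent of $\alpha_0$ and of the graph.

Compute a rational $\chi$ such that
$$\Big|\chi\gamma+\psi+\frac{\psi\alpha^2}{2q}\big(t-\tfrac12\big)-1\Big|\le\alpha^3. \tag{12}$$
For small $\alpha_0$ we have $0<\chi<1/\gamma$.

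Form a layered matrix $N$ by adding the following indices to the chain:

- one index in layer $0$ for each vertex;
- one index in layer $1$ for each edge $e=\{j,l\}$, with $N_{ej}=\alpha/2$ and $N_{el}=-\alpha/2$;
- an output index $o$ in layer $\ell+1$, with weight $\chi$ on the last chain index and weight $\psi/q$ on every edge index.

All other new entries are zero. Apply Lemma 3 with $\eta=\alpha^3$. The depth is constant, so the rational matrix $G$ is computable in polynomial time. It has unit diagonal, and for small $\alpha_0$ it satisfies $\|G-I\|_2\le\varepsilon_0$ and
$$\rho(H)\le1/\gamma+\psi+O(\alpha^3)<\rho_0.$$

To obtain a rational dictionary, use Gaussian elimination to write $G=\sum_j d_jU_j^TU_j$, with rational rows $U_j$ and positive rationals $d_j$. Each $d_j$ is an integer divided by a square. The binary expansion of that integer expresses $d_j$ as a sum of polynomially many rational squares. The corresponding multiples of the $U_j$ form the rows of a rational $A$ with $A^TA=G$.

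*Step 2: the case $C\le t-1$.* We first note that, for $|s|=1$, $0\le\theta\le1$ and $|\zeta|\le1/4$,
$$\operatorname{Re}(s+\theta P_s\zeta)\le1+\frac{(\operatorname{Im}\zeta)^2}{2(1-2|\zeta|)}. \tag{13}$$
Indeed, for $s=e^{\mathrm i\varphi}$ the left side equals
$$\cos\varphi-\theta\sin\varphi\,(\operatorname{Im}\zeta\cos\varphi-\operatorname{Re}\zeta\sin\varphi).$$
With $X=|\sin\varphi|$, this is at most $1+X|\operatorname{Im}\zeta|-X^2(\frac12-|\zeta|)$. Maximizing over $X$ gives (13).

Fix an observation and a value of $\lambda$ at which Lemma 1 applies. By (6) and Lemma 1, $\dot w=O(1)$, so
$$\dot z=\widehat N\dot w+O(\alpha^3).$$
This relation and the alternatives (5) are invariant under a common rotation. We may thus assume that $\dot z_o$ is real and nonnegative.

In layer $0$ we have $|\dot z|=O(\alpha^3)$ and $|\dot w|\le1+O(\alpha^3)$. By induction and Lemma 1, every copy of a chain index $j\ge1$ satisfies
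$$|\dot z|\le r\gamma_{j-1}+O(\alpha^3)<1,\qquad|\dot w|\le\gamma_j+O(\alpha^3).$$

For a vertex $j$, let $x_j$ be the mean of $\operatorname{Im}\dot w$ over its copies. Then $|x_j|\le1+O(\alpha^3)$. Every copy of an edge $\{j,l\}$ has $|\dot z|\le2\alpha$ and $\operatorname{Im}\dot z=\alpha(x_j-x_l)/2+O(\alpha^3)$. It therefore satisfies
$$\operatorname{Re}\dot w\le1+\frac{\alpha^2}2\Big(\frac{x_j-x_l}2\Big)^2+O(\alpha^3).$$
This follows from (13) in the second case of (5), and is immediate in the first.

The convex quadratic form $\sum_{\{j,l\}}(x_j-x_l)^2/4$, summed over the edges, has maximum $C$ on the cube $|x_j|\le1$. Using (12), we obtain
$$|\dot z_o|\le\chi\gamma+\psi+\frac{\psi\alpha^2C}{2q}+O(\alpha^3)\le1-\frac{\psi}{4\alpha_0}\alpha^3+O(\alpha^3)<1$$
for small $\alpha_0$. Thus $\|\dot z\|_\infty\le1$ almost everywhere. By (4), all moduli are nonincreasing.

*Step 3: the case $C\ge t$.* Let the signs $x_j\in\{\pm1\}$ describe a maximum cut, and put $\xi_e=\alpha(x_j-x_l)/2$ for each edge. Make $o$ critical and all other indices firm, with $\theta=1-\alpha^3$. Choose the phases as follows:

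- on copies of the chain, use the phases in (9);
- on copies of the vertex $j$, use $s=\mathrm ix_j$;
- on copies of the edge $e$, use $s=\sqrt{1-\xi_e^2}-\mathrm i\xi_e$.

Let $\zeta^0$ solve (8) with $\beta=0$ and $\tau=1$, after replacing $E$ by $\widehat N$ and each $\theta$ by $1$. It can be computed layer by layer. On an edge copy, $\zeta^0=\mathrm i\xi_e$ and
$$\operatorname{Re}v=\sqrt{1-\xi_e^2}\,(1+\xi_e^2)=1+\xi_e^2/2+O(\alpha^4).$$
Consequently,
$$\operatorname{Re}\zeta_o^0=\chi\gamma+\psi+\frac{\psi\alpha^2C}{2q}+O(\alpha^4)\ge1+\frac{\psi}{4\alpha_0}\alpha^3-O(\alpha^3).$$

Column $o$ of $\widehat N$ is zero. Hence, for $\tau=\pm1$, the vector $\tau\zeta^0$ solves the actual system (8) with residual $O(\alpha^3)$. For small $\alpha_0$, the exact solutions therefore have $\operatorname{Re}\zeta_o>1$ at $\tau=1$ and $\operatorname{Re}\zeta_o<-1$ at $\tau=-1$. By Lemma 2, some observation has $n$ nonzero coefficients at $\lambda=1+\delta$ and $n-1$ at $\lambda=1-\delta$. ∎

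**Remark 3.** For dictionaries with $\rho(H)\le1/\sqrt2$, the answer to this decision problem is always yes. The constant of Theorem 1 is thus also the exact threshold for computational hardness.

## V. Sufficient condition for penalties of total variation type

Let $D$ have full row rank, and consider
$$x^*(\lambda)=\arg\min_x\Big\{\tfrac12\|y-x\|^2+\lambda\sum_i|(Dx)_i|\Big\}. \tag{14}$$
For real data, diagonal dominance of $DD^T$ gives monotonicity [4], [7].

**Theorem 5.** *If $\rho(DD^*)\le1/\sqrt2$, then every $|(Dx^*(\lambda))_i|$ is nonincreasing in $\lambda$, for complex and multichannel data. For every $\rho_0>1/\sqrt2$ and $n\ge3$, there are a real $D$ with $n$ rows and $\rho(DD^T)<\rho_0$, and a complex $y$, such that $Dx^*(\lambda)$ has at least $2^{n-2}$ different supports.*

*Proof.* Put $u=Dx$. The optimality conditions of (14) are $x=y-D^*w$ and $w_i\in\lambda\partial|u_i|$. They give $u+DD^*w=Dy$. This is (2) for the dictionary $A=D^*(DD^*)^{-1}$ used in [4], for which $H=DD^*$. The first claim follows from Theorem 1. For the second, take $D=A^{-1}$ with $A$ from Theorem 2(a). ∎

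For example, damped differences $(Dx)_i=x_{i+1}-ax_i$ have dominance ratio at most $2|a|/(1+|a|^2)$, so the theorem applies when $|a|\le\sqrt2-1$. Ordinary differences of four or more samples have ratio $1$ and are not covered. This agrees with the remark of Bleakley and Vert [15] that nested change points are a special feature of the single-channel problem.

## VI. Conclusion

For complex and multichannel coefficients, the largest dominance ratio that guarantees a monotone solution path is $1/\sqrt2$. Up to this value, a path has at most $n+1$ active sets. Any larger value allows $2^{n-2}$ active sets and makes the recognition of monotone dictionaries coNP-hard. Normalizing the columns and requiring near orthogonality do not raise the threshold. The lower bounds are worst-case statements, realized on a short interval of $\lambda$, and make no claim about typical observations.

## Appendix

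**Proof of Lemma 2.** At the base point, (3) has the solution $z_i^0=s_i/\theta_i$, where $\theta_i=1$ for critical $i$. Perturbing $A^*y$ by $\delta\beta$ adds $\delta\Delta^{-1}H\beta$ to $c$. Fix one of the given $\tau$, and put $\lambda=1+\delta\tau$ and $\tilde z=z^0+\delta\zeta$.

For firm $i$, we have $|\tilde z_i|>\lambda$ when $\delta$ is small. For critical $i$,
$$|\tilde z_i|-\lambda=\delta(\operatorname{Re}\zeta_i-\tau)+O(\delta^2), \tag{15}$$
and the coefficient of $\delta$ is nonzero by strictness.

If $|\tilde z_i|<\lambda$, then $\Pi_\lambda\tilde z_i=1+\delta\zeta_i=s_i+\delta v_i$. Otherwise, expanding $\lambda\tilde z_i/|\tilde z_i|$ gives
$$\Pi_\lambda\tilde z_i=s_i+\delta(\tau s_i+\theta_iP_{s_i}\zeta_i)+O(\delta^2)=s_i+\delta v_i+O(\delta^2).$$
By (8), $\tilde z$ therefore satisfies (3) with residual $O(\delta^2)$. Since (3) is the fixed point equation of a contraction, $z(\lambda)=\tilde z+O(\delta^2)$. Equations (4) and (15) now give the stated active set. There are finitely many values of $\tau$, so one bound on $\delta$ serves for all of them. ∎

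**Proof of Lemma 3.** Row sums are preserved, so $\|\widehat N\|_\infty\le1$. If $N_{ij}\ne0$, then $j$ has at least $R$ times as many copies as $i$. Hence $\|\widehat N^T\|_\infty\le k/R\le\eta$, and
$$\|\widehat N\|_2\le\big(\|\widehat N\|_\infty\|\widehat N^T\|_\infty\big)^{1/2}\le\sqrt\eta.$$
Summing geometric series gives $\|Y^T\|_\infty=O(\eta)$ and $\|Y\|_2=O(\sqrt\eta)$. The diagonal of $Y$ vanishes because $\widehat N$ is layered. This proves the assertions about $G$.

Since $\widehat N^{\ell+1}=0$, we have $(I+Y)^{-1}=I-\widehat N$, which has $\infty$-norm at most $2$. A Neumann series gives $H=I-\widehat N+O(\eta)$. Therefore $\Delta=I+O(\eta)$ and $E=\widehat N+O(\eta)$. ∎
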